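\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RGO}{\mathrm{RGO}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\deq}{\coloneqq}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
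\DeclareMathOperator\var{var}
\DeclareMathOperator\cov{cov}
\DeclareMathOperator\Lip{Lip}

\title{A short proof for composite log-concave sampling\\ via the Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Chewi introduced a proximal gradient sampler for densities $\pi\propto e^{-f-g}$ on $\bR^d$, where $f$ is smooth, $f+g$ is strongly convex, and the convex function $g$ is accessed through its restricted Gaussian oracle. They proved that it reaches total variation error $\eps$ in $\widetilde\cO(\kappa\sqrt d\log^4(1/\eps))$ oracle calls, where $\kappa$ is the condition number. We give a short proof of this theorem, for the same algorithm and under the same assumptions. The only non-elementary result we use is the Poincar\'e inequality for strongly log-concave measures. The proof also lowers the bound to $\widetilde\cO(\kappa\sqrt d\log^{5/2}(1/\eps)+\kappa\log^3(1/\eps))$.
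\end{abstract}

\section{Introduction}

To minimize a sum $F=f+g$ of a smooth function $f$ and a convex function $g$, the proximal gradient method linearizes $f$ at the current point $y$, leaves $g$ intact, and moves to the minimizer of
\begin{equation}\label{eq:model}
x\mapsto \langle\nabla f(y),x-y\rangle+g(x)+\frac1{2h}\,\norm{x-y}^2\,.
\end{equation}
Its rate of convergence does not depend on the smoothness of $g$. Composite log-concave sampling asks for a guarantee of the same kind for drawing from
\[
\pi(x)\propto\exp(-f(x)-g(x))\,.
\]
In this problem the proximal map of $g$ is replaced by its restricted Gaussian oracle (RGO), which samples from $e^{-g}$ multiplied by an isotropic Gaussian density.

The samplers of Lee, Shen, and Tian~\cite{LST21} and of Mou et al.~\cite{MFWB22} use this oracle and have complexity nearly linear in $d$. Fan, Yuan, and Chen~\cite{FYC23} obtained dimension dependence $\sqrt d$ when $g$ is semi-smooth. Liu and Chewi~\cite{LC26} obtained $\sqrt d$ for general convex $g$, including indicators of convex sets. Their algorithm runs the proximal sampler of~\cite{LST21} on $\pi$, and approximates each conditional draw by an independent Metropolis--Hastings chain whose proposal has potential~\eqref{eq:model}.

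The algorithm takes a few lines to state. Its analysis combines log-Sobolev estimates for R\'enyi divergences, concentration of the potential, inequalities for the proximal map, isoperimetry, and $s$-conductance. This raises the following question.
\begin{center}
\emph{How much of this machinery does the $\sqrt d$ guarantee need?}
\end{center}

\subsection{Contributions}

We show that the Poincar\'e inequality is enough. We prove the main theorem of Liu and Chewi~\cite[Theorem~3.1]{LC26}, with a smaller power of $\log(1/\eps)$, without using any of their lemmas or any convergence theorem for the proximal sampler. Theirs is the only earlier proof that we know of. We keep its overall plan, which is to compare the algorithm with the exact proximal sampler and to transfer estimates from stationarity by a bound on the initial density. Table~\ref{tab:comparison} compares the individual steps.

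The main simplification is in how we decide whether a center $y$ is good. Liu and Chewi use the distance from $y$ to the \emph{mode of the proposal}. We use the second moment about $y$ of the \emph{exact conditional law},
\[
s(y)=\bE\bigl[\norm{X-Y}^2\bigm|Y=y\bigr]\,,\qquad X\sim\pi\,,\quad Y\mid X\sim\cN(X,hI_d)\,.
\]
The difference $X-Y$ is Gaussian whatever $g$ is, so Jensen's inequality bounds the tail of $s(Y)$. In turn, $s(y)$ controls the error of the proposal. The reason is that the derivative of an expectation along an exponential tilt is a covariance, and the Poincar\'e inequality bounds covariances. The same observation, applied to linear tilts, gives the convergence of the exact sampler. Finally, a coupling shows that the inner chain needs only an upper tail bound on the importance weight.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs. Section numbers in the middle column refer to~\cite{LC26}.}
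\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}Xl@{}}
\toprule
Step & Liu and Chewi & This paper\\
\midrule
Error of the proposal & R\'enyi form of the log-Sobolev inequality, Donsker--Varadhan duality, Herbst's argument, second moment about the mode (\S\S~5.1--5.3) & Poincar\'e (Lemma~\ref{lem:weight})\\
Typical centers & Descent and non-expansiveness of the proximal step, concentration of $F-\inf F$, Gaussian concentration (\S~5.4) & Jensen (Lemma~\ref{lem:typical})\\
Exact sampler & Entropy contraction, quoted from~\cite{CCSW22} (\S~5.5) & Poincar\'e (Lemma~\ref{lem:ideal})\\
Inner chain & Cheeger isoperimetry, $s$-conductance, overlap lemma, projection property (\S\S~4, 6) & Coupling (Theorem~\ref{thm:imh})\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Other related works}

\paragraph{Proximal sampler}
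The contraction rate in Lemma~\ref{lem:ideal} is known, in the stronger form of a $W_2$ contraction~\cite{LST21,CCSW22}. Averaging the failure probability of an RGO implementation at stationarity, and then paying for a warm start, is also the approach of Kook, Vempala, and Zhang~\cite{KVZ24} for convex bodies. When the whole potential is smooth, the RGO can be implemented from gradients alone~\cite{CCDR26}, and accelerated versions of the sampler improve on $\kappa\sqrt d$~\cite{CCLZ26,YGC26}. The hypotheses of these last three works exclude a general convex $g$.

\paragraph{Independent Metropolis--Hastings}
Coupling two copies of this chain through common proposals is classical~\cite{Liu96,RR11}, and Deligiannidis et al.~\cite{DJKW24} use it for unbounded weights. Daeijavad and Asoodeh~\cite{DA26} bound the error from a warm start by a geometric term plus the tail of the weight under the target. Theorem~\ref{thm:imh} is an easy variant of these results for a chain started from its proposal, and we claim no novelty for the method.

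\paragraph{Exponential tilts}
Bounding a cumulant generating function through the variances of the tilted measures is a standard device; see~\cite{FMW16} for its use with log-concave densities. Writing the derivative of a conditional expectation as a covariance, and then applying the Poincar\'e inequality, is familiar from the study of spin systems~\cite{Led01}.

\section{Preliminaries}

A function $V:\bR^d\to\bR\cup\{\infty\}$ is \emph{$a$-convex} if $V-\frac a2\norm\cdot^2$ is proper, closed, and convex. A function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. We identify measures with their densities, and write $\norm{\rho-\rho'}_\TV\deq\sup_A\abs{\rho(A)-\rho'(A)}$.

\subsection{The Poincar\'e inequality}

\begin{lemma}[{Brascamp and Lieb~\cite[Theorem~4.1]{BL76}}]\label{lem:PI}
Let $\rho\propto e^{-V}$ be a probability density, where $V$ is $a$-convex and $a>0$. If $\phi$ is $C^1$ and $\nabla\phi$ has at most polynomial growth, then $\var_\rho(\phi)\le a^{-1}\,\bE_\rho\norm{\nabla\phi}^2$.
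\end{lemma}

The cited theorem assumes that $V$ is $C^2$. For general $V$, write $V=\frac a2\norm\cdot^2+\sup_{i\ge1}\ell_i$ with $\ell_i$ affine, and apply it to $V_n\deq\frac a2\norm\cdot^2+\frac1n\log\sum_{i\le n}e^{n\ell_i}$. Since $V_n\to V$ pointwise and $V_n\ge\frac a2\norm\cdot^2+\ell_1$, the inequality passes to the limit by dominated convergence.

For two such test functions $\phi$ and $\psi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cov}
\abs{\cov_\rho(\phi,\psi)}\le\frac1a\,\bigl(\bE_\rho\norm{\nabla\phi}^2\bigr)^{1/2}\,\bigl(\bE_\rho\norm{\nabla\psi}^2\bigr)^{1/2}\,.
\end{equation}

\subsection{Restricted Gaussian oracle and proximal sampler}

The next two definitions are from~\cite{LST21}.

\begin{defin}[Restricted Gaussian oracle]
Given $h>0$ and $v\in\bR^d$, the RGO for $g$ draws from the density $\RGO_{g,h,v}(x)\propto\exp(-g(x)-\frac1{2h}\norm{x-v}^2)$.
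\end{defin}

\begin{defin}[Exact proximal sampler]\label{def:ps}
Let $\pi\propto e^{-F}$ and $\nu_y\deq\RGO_{F,h,y}$. Starting from $X_0\sim\rho_0$, alternately draw $Y_k\sim\cN(X_k,hI_d)$ and $X_{k+1}\sim\nu_{Y_k}$. We write $P$ for the transition kernel of $(X_k)$ and $\rho_k\deq\rho_0P^k$.
\end{defin}

If $X\sim\pi$ and $Y\mid X\sim\cN(X,hI_d)$, then $\nu_y$ is the law of $X$ given $Y=y$, by Bayes' rule. In particular, $\pi P=\pi$.

For $F=f+g$, the proposal with potential~\eqref{eq:model} is $\mu_y\deq\RGO_{g,h,y-h\nabla f(y)}$. We have $\nu_y=w_y\,\mu_y$, with the positive weight
\begin{equation}\label{eq:weight}
w_y\deq\frac{e^{-r_y}}{\bE_{\mu_y}e^{-r_y}}\,,\qquad r_y(x)\deq f(x)-f(y)-\langle\nabla f(y),x-y\rangle\,.
\end{equation}
Computing a ratio $w_y(z)/w_y(x)$ requires neither values of $g$ nor normalizing constants.

\section{Main result}

As in~\cite{LC26}, the algorithm is run after a preprocessing step which ensures that $\nabla f(x_*)=0$ at the minimizer $x_*$ of $f+g$. This step costs one gradient evaluation; see \S~\ref{ssec:shift}.

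\begin{theorem}\label{thm:main}
Let $\pi\propto e^{-f-g}$ be a probability density on $\bR^d$. Suppose that $f$ is $\beta$-smooth and $\alpha_f$-convex, that $g$ is $\alpha_g$-convex with $0\le\alpha_g\le\beta$, and that $\alpha\deq\alpha_f+\alpha_g>0$. Suppose also that $x_*$ is given. For $\eps\in(0,1)$, put
\[
\kappa\deq1\vee\frac\beta\alpha\,,\qquad L\deq\Bigl\lceil20+4\log\frac{\kappa d}\eps\Bigr\rceil\,,\qquad D\deq\frac d2\log(8\kappa)+L\,,
\]
and run Algorithm~\ref{alg:outer} with
\begin{equation}\label{eq:params}
h\deq\frac1{8\beta\sqrt{DL}}\,,\qquad K\deq1+\bigl\lceil16\kappa\sqrt D\,L^{3/2}\bigr\rceil\,,\qquad N\deq32L\,.
\end{equation}
Then the law of the output is within $\eps$ of $\pi$ in total variation. The number of calls to $f$, $\nabla f$, and the RGO for $g$ is
\[
\cO\bigl(\kappa\sqrt{d\log(2\kappa)}\,L^{5/2}+\kappa L^3\bigr)\,.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorem~3.1]{LC26}.
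\begin{itemize}
\item The hypotheses are the same. In particular, $\alpha_f$ may be negative, and $g$ may be non-smooth and take the value $\infty$.
\item Algorithms~\ref{alg:outer} and~\ref{alg:inner} are those of Liu and Chewi, including the initial law and the lazy inner chain. Since $K\ge\kappa\sqrt d$, the inner chain has length $N=\cO(\log(6K/\eps))$, as they prescribe.
\item The cost is at most $\widetilde\cO(\kappa\sqrt d\log^3(1/\eps))$ on every run, where $\widetilde\cO$ hides logarithms of $\kappa$ and $d$. Their bound is $\widetilde\cO(\kappa\sqrt d\log^4(1/\eps))$.
\end{itemize}
\end{remark}

\begin{algorithm}[ht]
\caption{The composite sampler of~\cite{LC26}, with parameters $h,K,N$}\label{alg:outer}
\begin{algorithmic}
\State Draw $x_0$ from $\rho_0\deq\RGO_{g,(2\beta-\alpha_g)^{-1},x_*}$.
\For{$k=0,\dots,K-1$}
\State Draw $y_k\sim\cN(x_k,hI_d)$.
\State Let $x_{k+1}$ be the output of Algorithm~\ref{alg:inner} with proposal $\mu_{y_k}$, weight $w_{y_k}$, and $N$ steps.
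\EndFor
\State \textbf{Return} $x_K$.
\end{algorithmic}
\end{algorithm}

We prove Theorem~\ref{thm:main} in \S~\ref{sec:proof}, after stating what we need about the inner chain.

\section{Analysis of the inner chain}\label{sec:imh}

An independent Metropolis--Hastings chain can get stuck only at a state of large weight. The following bound makes this precise, with no assumption on the geometry of the target.

\begin{theorem}\label{thm:imh}
Let $\mu$ and $\nu=w\mu$ be probability measures, where $w>0$. The law $\hat\nu$ of the output of Algorithm~\ref{alg:inner} satisfies
\[
\norm{\hat\nu-\nu}_\TV\le(N+2)\,\nu(w>8)+e^{-N/32}\,.
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Lazy independent Metropolis--Hastings, with proposal $\mu$, weight $w$, and $N$ steps}\label{alg:inner}
\begin{algorithmic}
\State Draw $Z_0,\dots,Z_N\sim\mu$ and $U_1,\dots,U_N\sim\mathrm{Unif}(0,1)$, all independent, and set $x\gets Z_0$.
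\For{$n=1,\dots,N$}
\If{$U_n\le\frac12\min\{1,\,w(Z_n)/w(x)\}$}
\State $x\gets Z_n$.
\EndIf
\EndFor
\State \textbf{Return} $x$.
\end{algorithmic}
\end{algorithm}

We give the coupling that proves this in \S~\ref{sec:imh-proof}.

\section{Proof of the main theorem}\label{sec:proof}

Throughout this section, $f$ and $g$ satisfy the hypotheses of Theorem~\ref{thm:main}, $F=f+g$, and $\nabla f(x_*)=0$. The symbols $X_k$, $Y_k$, and $\rho_k$ refer to the \emph{exact} sampler of Definition~\ref{def:ps}, started from the law $\rho_0$ of Algorithm~\ref{alg:outer}. We set
\[
s(y)\deq\bE_{\nu_y}\norm{\cdot-y}^2\,,\qquad M\deq(4\kappa)^{d/2}\,.
\]

\subsection{RGO implementation}

We first bound the moments of the weight in terms of $s(y)$.

\begin{lemma}\label{lem:weight}
For every $y\in\bR^d$ and $1\le q\le1/(2\beta h)$,
\[
\log\bE_{\nu_y}[w_y^q]\le15\,\beta^2h\,q^2\,s(y)\,.
\]
\end{lemma}

\begin{proof}
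For $\abs t\le q$, let $\tau_t\propto e^{-tr_y}\,\nu_y$, and define
\[
\Lambda(t)\deq\log\bE_{\nu_y}[w_y^t]\,,\qquad m(t)\deq\bE_{\tau_t}\norm{\cdot-y}^2\,.
\]
By~\eqref{eq:weight}, $r_y$ is $\beta$-smooth, $\norm{\nabla r_y}\le\beta\norm{\cdot-y}$, and $\abs{r_y}\le\frac\beta2\norm{\cdot-y}^2$. Since $\abs t\beta\le\frac1{2h}$, the potential $F+tr_y+\frac1{2h}\norm{\cdot-y}^2$ of $\tau_t$ is $\frac1{2h}$-convex. It is also at least $F(x_*)+\frac1{4h}\norm{\cdot-y}^2$, which allows us to differentiate in $t$ under the integral sign. Doing so and applying~\eqref{eq:cov}, we get
\[
\Lambda''(t)=\var_{\tau_t}(r_y)\le2\beta^2h\,m(t)\,,\qquad
\abs{m'(t)}=\abs[\big]{\cov_{\tau_t}(r_y,\norm{\cdot-y}^2)}\le4\beta h\,m(t)\,.
\]
The second inequality gives $m(t)\le e^{4\beta h\abs t}\,m(0)\le e^2s(y)$. The first then gives $\Lambda''\le b\deq15\beta^2h\,s(y)$ on $[-q,q]$.

Both $\nu_y$ and $\mu_y=\nu_y/w_y$ have mass one, so $\Lambda(0)=\Lambda(-1)=0$. Thus the convex function $t\mapsto\frac b2\,t(t+1)-\Lambda(t)$ vanishes at $-1$ and at $0$, and is therefore non-negative at $q$. Hence $\Lambda(q)\le\frac b2\,q(q+1)\le bq^2$.
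\end{proof}

\subsection{Concentration along the exact sampler}

The density bound in the next lemma is, up to the constant, that of~\cite[Lemma~5.8]{LC26}, which builds on~\cite{LST21}. A standard dilation argument gives it together with a moment bound.

\begin{lemma}\label{lem:init}
We have $\rho_0\le M\pi$. Moreover, $\bE_\rho\norm{\cdot-x_*}\le2\sqrt{(\log M)/\alpha}$ for both $\rho=\rho_0$ and $\rho=\pi$.
\end{lemma}

\begin{proof}
Normalize so that $x_*=0$ and $f(0)=g(0)=0$. Since $\nabla f(0)=0$, we have $\frac{\alpha_f}2\norm\cdot^2\le f\le\frac\beta2\norm\cdot^2$, and first-order optimality gives $0\in\partial g(0)$. So the convex function $G\deq g-\frac{\alpha_g}2\norm\cdot^2$ is minimized at $0$, and $G(\lambda x)\le G(x)$ for $\lambda\in[0,1]$. The potential of $\rho_0$ is $V\deq G+\beta\norm\cdot^2$. For $\lambda\deq(4\kappa)^{-1/2}$, the inequalities $\beta\lambda^2\le\alpha/4$ and $\alpha_g\le\beta$ give
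\[
V(\lambda x)\le G(x)+\frac\alpha4\norm x^2\le F(x)-\frac\alpha4\norm x^2\le F(x)\le V(x)\,.
\]
Write $Z\deq\int e^{-V}$ and note that $\lambda^{-d}=M$. Integrating, we obtain
\[
Z\le\int e^{-F}\le\int e^{-F+\alpha\norm\cdot^2/4}\le MZ\,.
\]
It follows that $\rho_0\le e^{-F}/Z\le M\pi$. Also $\pi\le e^{-F}/Z$, so $\bE_\rho\,e^{\alpha\norm\cdot^2/4}\le M$ for both choices of $\rho$. Jensen's inequality gives the moment bound.
\end{proof}

\begin{lemma}\label{lem:typical}
For every $k\ge0$, we have $\bP(s(Y_k)>4hD)\le e^{-L}$.
\end{lemma}

\begin{proof}
Let $X\sim\pi$ and $Y\mid X\sim\cN(X,hI_d)$, so that $s(Y)=\bE[\norm{X-Y}^2\mid Y]$. Since $\rho_k=\rho_0P^k\le M\pi P^k=M\pi$, the law of $Y_k$ is at most $M$ times the law of $Y$. By Jensen's inequality,
\[
\bE\,e^{s(Y_k)/(4h)}\le M\,\bE\,e^{s(Y)/(4h)}\le M\,\bE\,e^{\norm{X-Y}^2/(4h)}=M\,2^{d/2}=e^{D-L}\,.
\]
Now apply Markov's inequality.
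\end{proof}

\subsection{Convergence of the exact sampler}

\begin{lemma}\label{lem:ideal}
For every $K\ge1$,
\[
\norm{\rho_K-\pi}_\TV\le2\sqrt{\frac{\log M}{\alpha h}}\;(1+\alpha h)^{1-K}\,.
\]
\end{lemma}

\begin{proof}
Let $\phi:\bR^d\to[0,1]$ be measurable and let $v$ be a unit vector. The potential of $\nu_y$ is $(\alpha+1/h)$-convex, so $\var_{\nu_y}\langle v,\cdot\rangle\le h/(1+\alpha h)$ by Lemma~\ref{lem:PI}. Differentiating under the integral sign,
\[
\abs[\big]{\langle v,\nabla_y\,\bE_{\nu_y}\phi\rangle}=\frac1h\,\abs[\big]{\cov_{\nu_y}(\phi,\langle v,\cdot\rangle)}\le\sqrt{\frac{\var_{\nu_y}(\phi)}{h\,(1+\alpha h)}}\,.
\]
The variance on the right is always at most $1/4$. If $\phi$ is $C^1$ and Lipschitz, it is also at most $h\Lip(\phi)^2/(1+\alpha h)$, again by Lemma~\ref{lem:PI}. Now $P\phi$ is the convolution of $y\mapsto\bE_{\nu_y}\phi$ with a Gaussian. Hence it is $C^1$, takes values in $[0,1]$, and satisfies, in the two respective cases,
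\[
\Lip(P\phi)\le\frac1{2\sqrt h}\qquad\text{and}\qquad\Lip(P\phi)\le\frac{\Lip(\phi)}{1+\alpha h}\,.
\]
For a Borel set $A$, use the first bound once and the second $K-1$ times. This shows that $\psi\deq P^K\mathbf 1_A$ has $\Lip(\psi)\le(1+\alpha h)^{1-K}/(2\sqrt h)$. Finally,
\[
\abs{\rho_K(A)-\pi(A)}=\abs{\bE_{\rho_0}\psi-\bE_\pi\psi}\le\Lip(\psi)\,\bigl(\bE_{\rho_0}\norm{\cdot-x_*}+\bE_\pi\norm{\cdot-x_*}\bigr)\,,
\]
and Lemma~\ref{lem:init} bounds the two moments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\hat\nu_y$ be the output law of Algorithm~\ref{alg:inner} with proposal $\mu_y$ and weight $w_y$. Let $\hat P$ be the kernel of one iteration of Algorithm~\ref{alg:outer}, and let $\hat\rho_k\deq\rho_0\hat P^k$.

\emph{One iteration.} Suppose that $s(y)\le4hD$. Since $L\le4\sqrt{DL}=1/(2\beta h)$, Lemma~\ref{lem:weight} applies with $q=L$ and gives
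\[
\log\bE_{\nu_y}[w_y^L]\le60\,\beta^2h^2DL^2\le L\,.
\]
By Markov's inequality, $\nu_y(w_y>8)\le(e/8)^L\le e^{-L}$. Theorem~\ref{thm:imh} with $N=32L$ then yields $\norm{\hat\nu_y-\nu_y}_\TV\le(32L+3)\,e^{-L}$. Combining this with Lemma~\ref{lem:typical}, we get
\[
\norm{\rho_k\hat P-\rho_kP}_\TV\le\bE\,\norm{\hat\nu_{Y_k}-\nu_{Y_k}}_\TV\le(32L+4)\,e^{-L}\le36L\,e^{-L}\,.
\]

\emph{Total error.} A Markov kernel does not increase total variation distance, so
\[
\norm{\hat\rho_{k+1}-\rho_{k+1}}_\TV\le\norm{\hat\rho_k-\rho_k}_\TV+\norm{\rho_k\hat P-\rho_kP}_\TV\,,
\]
and therefore $\norm{\hat\rho_K-\rho_K}_\TV\le36KL\,e^{-L}$. Put $T\deq8\kappa\sqrt{DL}$. Then $\alpha h\ge1/T$ and $K=1+\lceil2TL\rceil\le3TL$. Since $(1+1/T)^T\ge2$, we have $(1+\alpha h)^{K-1}\ge4^L\ge e^L$. Lemma~\ref{lem:ideal} now gives
\[
\norm{\hat\rho_K-\pi}_\TV\le\bigl(2\sqrt{T\log M}+108\,TL^2\bigr)\,e^{-L}\,.
\]
As $\log M\le D\le4\kappa dL$, both $\log M$ and $T$ are at most $16\kappa^2dL$. Using $L^3\le11e^{L/2}$ and the definition of $L$, we conclude that
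\[
\norm{\hat\rho_K-\pi}_\TV\le1760\,\kappa^2d\,L^3e^{-L}\le\kappa^2d\,e^{10-L/2}\le\eps\,.
\]

\emph{Cost.} The initialization uses one RGO call. Each iteration uses one gradient, $N+1$ values of $f$, and $N+1$ RGO calls. The total is $\cO(KN)=\cO(\kappa\sqrt D\,L^{5/2})$, which is the stated bound.
\end{proof}

\subsection{The preprocessing step}\label{ssec:shift}

Following~\cite{LST21,LC26}, let $u\deq\nabla f(x_*)$ and replace $(f,g)$ by $(f-\langle u,\cdot\rangle,\,g+\langle u,\cdot\rangle)$. The new $f$ has zero gradient at $x_*$, while $\pi$, $\alpha_f$, $\alpha_g$, and $\beta$ are unchanged. The new oracle is $\RGO_{g+\langle u,\cdot\rangle,h,v}=\RGO_{g,h,v-hu}$. This is all that our proof needs.

Liu and Chewi~\cite[\S~5.8]{LC26} also move $\frac{\alpha_g}2\norm{\cdot-x_*}^2$ from $g$ to $f$. The resulting pair satisfies our hypotheses with $(\alpha_f,\alpha_g,\beta)$ replaced by $(\alpha,0,\beta+\alpha_g)$. Theorem~\ref{thm:main} therefore covers that version too, with $\kappa$ at most doubled.

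\section{Proof of the bound for the inner chain}\label{sec:imh-proof}

\begin{proof}[Proof of Theorem~\ref{thm:imh}]
Let $\delta\deq\nu(w>8)$. We may assume that $\delta\le1/2$, since otherwise the bound exceeds one. Run a second copy of Algorithm~\ref{alg:inner} with the same $(Z_n,U_n)_{n\ge1}$, but start it from an independent point $Z_0'\sim\nu$. The measure
\[
\nu(\dd x)\,\mu(\dd z)\,\tfrac12\min\{1,w(z)/w(x)\}=\tfrac12\min\{w(x),w(z)\}\,\mu(\dd x)\,\mu(\dd z)
\]
is symmetric in $x$ and $z$. So detailed balance holds, and the second copy has law $\nu$ at every step.

Let $\cE$ be the event that all of $Z_0',Z_0,\dots,Z_N$ have weight at most $8$. Since $\mu(w>8)\le\nu(w>8)$, we have $\bP(\cE^{\mathsf c})\le(N+2)\,\delta$. The events $A_n\deq\{16\,U_n\le w(Z_n)\le8\}$, for $1\le n\le N$, are independent, and
\[
\bP(A_n)=\frac1{16}\int_{\{w\le8\}}w\,\dd\mu=\frac{1-\delta}{16}\ge\frac1{32}\,.
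\]
On $\cE$, every state $x$ visited by either copy has $w(x)\le8$. On $\cE\cap A_n$, such a state satisfies
\[
U_n\le\frac{w(Z_n)}{16}\le\frac12\min\Bigl\{1,\frac{w(Z_n)}{w(x)}\Bigr\}\,,
\]
so both copies move to $Z_n$ at step $n$ and agree from then on. The two outputs can thus differ only if $\cE$ fails or no $A_n$ occurs. This has probability at most $(N+2)\,\delta+e^{-N/32}$.
\end{proof}

\section{Conclusion}

We have derived the $\widetilde\cO(\kappa\sqrt d)$ guarantee for the sampler of Liu and Chewi from the Poincar\'e inequality, a dilation, and a coupling. The step size can be read off from Lemmas~\ref{lem:weight} and~\ref{lem:typical}. Up to logarithmic factors, the log-weight has variance at most of order $\beta^2h\,s(y)$ and $s(y)$ is at most of order $hd$, so one can take $h\approx1/(\beta\sqrt d)$.

\paragraph{Limitations}
We treat the strongly log-concave setting of the main theorem of~\cite{LC26}, and do not revisit its extensions to isoperimetric targets or Lipschitz $f$~\cite[Theorem~3.3]{LC26}. As in that theorem, we assume an exact RGO for $g$ and knowledge of $x_*$. The numerical constants have not been optimized.

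\end{document}
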